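\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Low}{Low}

\title{Accelerated Low-Rank Convex Optimization:\\ Complementarity Conditions and the Square Root of the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

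\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a $\beta$-smooth convex function over the spectrahedron when cost is measured in gradient-vector products, the operation from which both Frank-Wolfe steps and low-rank projections are built. Suppose a complementarity condition holds with dimension $r$ and measure $\delta$, and gradients have spectral norm at most $G$. We give a randomized algorithm that reaches accuracy $\epsilon$ using
$\tO\big(\sqrt{r\beta/\epsilon}+(r+\beta/\delta)\sqrt{G/\delta}\big)$
products, with no strong convexity, quadratic growth or strict complementarity. The same bound holds for the nuclear norm ball. In comparison, the accelerated method of Garber, implemented with block Lanczos, uses $\tO(r\sqrt{G/\delta}\sqrt{\beta/\epsilon})$ products after a burn-in of $\tO(\beta^2/\delta^2)$ eigenvector computations. The cost of eigenvector computations thus becomes additive, and the accelerated term pays only for the square root of the rank. We also prove lower bounds against all randomized algorithms. Up to logarithmic factors, they match the second term when $\epsilon\lesssim\min\{\delta,\beta/r\}$, and the entire bound when in addition $\epsilon\gtrsim\beta/r^{7/5}$.
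\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}\label{eq:prob}
\min_{X\in\mS^n}f(X),\qquad \mS^n:=\{X\in\mbS^n~|~X\succeq0,\ \Tr X=1\},
\end{align}
where $f:\mbS^n\to\reals$ is convex and $\beta$-smooth w.r.t.\ the Frobenius norm, and $\|\nabla f(X)\|_2\le G$ on $\mS^n$. We have in mind a dimension $n$ so large that the gradient is used only by multiplying it with vectors. This is how the Frank-Wolfe (FW) method is run in large dimension. Its linear optimization oracle (LOO) is an extreme eigenvector computation, which is carried out by the Lanczos method \cite{hazan,jaggi}.

FW makes $O(\beta/\epsilon)$ LOO calls to reach accuracy $\epsilon$. Accelerated methods such as FISTA \cite{fista} take only $O(\sqrt{\beta/\epsilon})$ iterations, but each involves a full eigen-decomposition. Conditional gradient sliding \cite{cgs} attains the accelerated count for gradients but not for LOO calls. Many works obtain faster rates from low-rank computations when optimal solutions have low rank \cite{ahhl,specfw,kfw,garber21,garber25b,garber26a}. Their guarantees rely on quadratic growth or on a warm start. There is also an accelerated method for a structured class of strictly complementary semidefinite programs \cite{wk}. In a black-box model of sparse projections, sparsity of the solution does not by itself permit acceleration \cite{garber26b}.

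Our starting point is the work of Garber \cite{garber25}, who showed that a \emph{complementarity condition} does permit acceleration, with no assumption on curvature. The condition says that at most $r$ eigenvalues of the optimal gradient lie less than $\delta$ above the smallest one. After a burn-in phase of $\tO(\beta^2/\delta^2)$ LOO calls, his method needs $O(\sqrt{\beta/\epsilon})$ rank-$r$ projections. Each projection is itself an iterative computation, which takes $\tO(r\sqrt{G/\delta})$ matrix-vector products with block Lanczos. In the total cost, the rank, the eigengap and the accuracy therefore multiply. We ask what acceleration really costs once the work inside the oracles is counted.

We show that none of these products is necessary in its present form. Theorem \ref{thm:upper} gives an algorithm whose total number of gradient-vector products is
\begin{align}\label{eq:main}
\tO\left(\sqrt{\frac{r\beta}{\epsilon}}+\Big(r+\frac{\beta}{\delta}\Big)\sqrt{\frac{G}{\delta}}\right).
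\end{align}
The accelerated term does not involve $\delta$ or $G$. The burn-in term is the cost of $r+\beta/\delta$ eigenvectors at the coarse accuracy $\delta$. Perhaps least expected is the dependence on $r$. Any iteration that multiplies the gradient by an $n\times r$ matrix costs $r$ products, and this includes a single gradient step on a rank-$r$ Burer-Monteiro factorization \cite{bm}. Running $\sqrt{\beta/\epsilon}$ such iterations costs a factor $\sqrt r$ more than the first term of \eqref{eq:main}. Taking $r=n$ gives a statement that needs no complementarity at all: Problem \eqref{eq:prob} can always be solved with $\tO(n+\sqrt{n\beta/\epsilon})$ products.

Theorem \ref{thm:lower} shows that each of the three summands in \eqref{eq:main} is needed by every randomized algorithm. For $\delta$ at most a small constant times $\beta$, it determines the complexity up to logarithmic factors throughout the range $\beta/r^{7/5}\lesssim\epsilon\lesssim\min\{\delta,\beta/r\}$. For smaller $\epsilon$ the burn-in term remains necessary, but we do not claim that the first term is tight. Table \ref{table:res} summarizes the bounds.

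\begin{table}[t]\renewcommand{\arraystretch}{1.6}
\centering\footnotesize
\begin{tabular}{|l|c|}\hline
Algorithm & \#gradient-vector products\\ \hline
FW with Lanczos \cite{hazan,jaggi} & $(\beta/\epsilon)\sqrt{G/\epsilon}$\\ \hline
FISTA with full gradients \cite{fista} & $n\sqrt{\beta/\epsilon}$\\ \hline
FISTA + FW + sparse projections \cite{garber25} & $r\sqrt{G/\delta}\,\sqrt{\beta/\epsilon}$ + cost of $(\beta/\delta)^2$ LOO calls\\ \hline
Theorem \ref{thm:upper} & $\sqrt{r\beta/\epsilon}+(r+\beta/\delta)\sqrt{G/\delta}$\\ \hline
\end{tabular}
\caption{Bounds for Problem \eqref{eq:prob}, without constants and logarithmic factors. In the third row each sparse projection is charged the cost of block Lanczos at eigengap $\delta$.}\label{table:res}
\end{table}

The algorithm has three ingredients.
\begin{enumerate}
\item An unbiased estimator of a matrix $E$ that uses $O(\log n)$ products on average and has mean squared error $O(\log n)\|E\|_F^2$ \emph{in the spectral norm}. It applies multilevel Monte Carlo debiasing \cite{bg,acjjs} to the randomized SVD \cite{hmt}. Once solutions are nearly confined to an $r$-dimensional subspace, the relevant part of a gradient costs $r$ products and an estimate costs $\tO(1)$. This is the cost structure of a sum of $r$ functions, so accelerated variance reduction \cite{katyusha,mig,vrada} yields the factor $\sqrt r$.
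\item A way to handle the gradient at the reference point, which has large Frobenius norm and cannot be estimated in this manner. We cut it off smoothly along a Krylov space, using the IMS localization formula \cite{simon}, and show that this space has to be enlarged only $\tO(\beta/\delta)$ times.
\item A dual certificate, produced by the variance-reduced method, from which we extract a better confining subspace.
\end{enumerate}

Our lower bounds use Gaussian conditioning as in the query lower bounds for PCA and linear systems \cite{sar,bhsw}; see \cite{bn,dem} for more recent results of this kind. The bound $\Omega(r\sqrt{G/\delta})$ is essentially that of Simchowitz, El Alaoui and Recht \cite{sar}, and we include it because it comes for free from our proof. The bound $\Omega(\sqrt{r\beta/\epsilon})$ needs a different argument, since the algorithm may move to a new point after seeing only a small part of the gradient.

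These are results on oracle complexity. Unlike the method of \cite{garber25}, our algorithm is randomized, takes $\delta$ and $G$ as input, and stores the vectors it has seen. We do not charge for forming query points or for solving small auxiliary problems (see Remark \ref{rem:overhead}).

Section \ref{sec:prel} fixes the model. Section \ref{sec:key} proves three key lemmas, Section \ref{sec:alg} gives the algorithm and its analysis, and Section \ref{sec:lower} proves the lower bounds.

\section{Notation and Preliminaries}\label{sec:prel}
\subsection{Notation}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of matrices, and $\|\cdot\|$ for the Euclidean norm of vectors. Eigenvalues are listed in \emph{increasing} order, $\lambda_1\le\dots\le\lambda_n$. The orthogonal projector onto a subspace $\mU$ is $P_{\mU}$. We let $\mS^n_{\le}:=\{X\succeq0~|~\Tr X\le1\}$. We fix an optimal solution $X^*$ and write $f^*=f(X^*)$ and $\nabla f^*=\nabla f(X^*)$. Optimality means that $\ip{\nabla f^*}{X^*}=\lambda_1(\nabla f^*)$. The notation $O(\cdot)$ hides universal constants, and $\tO(\cdot)$ also hides powers of $\log(2nG/\epsilon)$.

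We use two standard inequalities. For all $X,Y\in\mbS^n$,
\begin{align}\label{eq:coco}
f(X)\ge f(Y)+\ip{\nabla f(Y)}{X-Y}+\tfrac{1}{2\beta}\|\nabla f(X)-\nabla f(Y)\|_F^2 .
\end{align}
Since the $(j+1)$th largest singular value of $E$ is at most $\|E\|_F/\sqrt{j+1}$, Weyl's inequality gives
\begin{align}\label{eq:weyl}
\lambda_{i+j}(A+E)\ge\lambda_i(A)-\|E\|_F/\sqrt{j+1}.
\end{align}

Let $\psi(Z):=4\ln n\cdot\|Z\|_{S_p}^2$, where $\|\cdot\|_{S_p}$ is the Schatten norm with $p=1+1/\ln n$. By the uniform convexity and smoothness of Schatten norms \cite{bcl}, $\psi$ is $1$-strongly convex w.r.t.\ $\|\cdot\|_*$, and every matrix martingale difference sequence $(N_t)$ satisfies
\begin{align}\label{eq:mart}
\E\Big\|\sum\nolimits_tN_t\Big\|_2^2\le O(\log n)\sum\nolimits_t\E\|N_t\|_2^2 .
\end{align}
Note that $0\le\psi\le4\ln n$ on $\mS^n_{\le}$.

\subsection{Complementarity conditions and gradient-vector products}
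\begin{definition}[complementarity condition \cite{garber25}]\label{def:comp}
Problem \eqref{eq:prob} satisfies the complementarity condition with dimension $r\ge1$ and measure $\delta>0$ if
$\lambda_{r+1}(\nabla f^*)-\lambda_1(\nabla f^*)\ge\delta$.
\end{definition}

\begin{definition}[gradient-vector product]
An algorithm has access to $f$ only through an oracle that maps $(X,v)\in\mbS^n\times\reals^n$ to $\nabla f(X)v$. We call one such query a \emph{product}.
\end{definition}

Throughout, we assume $\epsilon\le\delta\le\beta\le G$. The last two inequalities can be arranged by decreasing $\delta$ or increasing $G$. If $\epsilon>\delta$, then FW already stays within the bound \eqref{eq:main}. We set
\[
\kappa:=\beta/\delta,\qquad j_0:=\lceil128\kappa\rceil,\qquad \bar k:=r+1+3j_0 .
\]

\begin{remark}[padding]\label{rem:pad}
For the upper bound we may assume $n\ge\bar k$. Otherwise add coordinates and minimize $f(X_{11})+2G\Tr X_{22}$, where $X_{11}$ is the original block. This preserves $\beta,r,\delta,f^*$ and at most doubles $G$. For any $X'\in\mS^n$, convexity gives $f(X_{11}+(\Tr X_{22})X')\le f(X_{11})+G\Tr X_{22}$, so approximate solutions map back without loss.
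\end{remark}

The next lemma is a form of the standard guarantee for block Lanczos (cf.\ \cite{mm}). It is proved in Appendix \ref{app:krylov}.

\begin{lemma}\label{lem:krylov}
Let $S\in\mbS^n$ with $\|S\|_2\le\Lambda$, and let $k\le n$, $0<\gamma\le\Lambda$ and $0<\xi<1$. Using $O\big(k\sqrt{\Lambda/\gamma}\log\frac{2n\Lambda}{\gamma\xi}\big)$ products with $S$, one can compute a $k$-dimensional subspace $\mU$ such that, with probability at least $1-\xi$:
\begin{enumerate}
\item[(i)] $x^\top Sx\le\lambda_k(S)+\gamma$ for every unit vector $x\in\mU$;
\item[(ii)] every unit vector in the span of the eigenvectors of $S$ with eigenvalues at most $\lambda_k(S)-\gamma$ is within distance $\xi$ of $\mU$.
\end{enumerate}
\end{lemma}

Our algorithm discards small parts of its iterates, so we replace the constraint $\Tr X=1$ by $\Tr X\le1$ and put a price $\sigma$ on missing trace. The following lemma, proved in Appendix \ref{app:relax}, finds a suitable price after a short run of FW.

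\begin{lemma}\label{lem:relax}
Using $\tO(\bar k\sqrt{G/\delta})$ products one can compute $X_{\mathrm{init}},F\in\mS^n$ and $\sigma\in\reals$ such that the following holds with probability at least $0.99$. Let $g(X):=f(X)+\sigma(1-\Tr X)$ and $\nabla g^*:=\nabla g(X^*)$.
\begin{enumerate}
\item[(a)] $g(X_{\mathrm{init}})-f^*\le\delta$, and $\|\nabla g(X)\|_2\le4G$ on $\mS^n_{\le}$.
\item[(b)] For $X\in\mS^n_{\le}$ and $h:=g(X)-f^*$, we have $\|\nabla g(X)-\nabla g^*\|_F^2\le2\beta h$ (in particular $h\ge0$), and $f(X+(1-\Tr X)F)-f^*\le10h$.
\item[(c)] $\lambda_{\bar k}(\nabla g^*+E)\ge\delta/8$ whenever $\|E\|_F^2\le2\beta\delta$.
\end{enumerate}
\end{lemma}

\section{Three Key Lemmas}\label{sec:key}
\subsection{Estimating a matrix from few products}
Smoothness controls differences of gradients in the Frobenius norm, while errors in the gradient matter only in the spectral norm. The obvious unbiased estimator $Ezz^\top$, with $z$ Gaussian, gains nothing from this, since its squared spectral norm is of order $n\|E\|_F^2$. The following estimator replaces $n$ by $\log n$.

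\begin{lemma}\label{lem:est}
Let $E\in\mbS^n$ be accessible through products, where $n\ge3$.
\begin{enumerate}
\item[(i)] For each integer $m\ge1$, at most $4m$ products yield a random symmetric matrix $\Sk_m(E)$, with range inside that of $E$, such that $\E\|E-\Sk_m(E)\|_2^2=O(\|E\|_F^2/m)$.
\item[(ii)] An expected number of $O(\log n)$ products yields a random symmetric matrix $\Est(E)$ such that $\E\Est(E)=E$ and $\E\|\Est(E)-E\|_2^2\le\omega\|E\|_F^2$, where $1\le\omega=O(\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $2m\ge n$, read $E$ entirely. Otherwise, if $m<5$, return $0$. In the remaining case draw a Gaussian $\Omega\in\reals^{n\times2m}$, let $P$ project onto the range of $E\Omega$, and return $PEP$. Theorem 10.8 of \cite{hmt}, with target rank and oversampling both equal to $m$, shows that for every $t\ge1$,
\[
\|(I-P)E\|_2=O(t^2\|E\|_F/\sqrt m)\quad\text{except with probability }O(t^{-m}+e^{-t^2/2}).
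\]
Integrate this tail bound and use $\|E-PEP\|_2\le2\|(I-P)E\|_2$.

(ii) Let $b=\lceil\log_2n\rceil$, so that $\Sk_1(E)=0$ and $\Sk_{2^b}(E)=E$. For each $j\in\{1,\dots,b\}$, return $2^j(\Sk_{2^j}(E)-\Sk_{2^{j-1}}(E))$ with probability $2^{-j}$. With the remaining probability return $0$. The expectation telescopes to $E$. Each $j$ contributes at most $6$ to the expected number of products. By (i), it contributes $2^{-j}\cdot4^j\cdot O(2^{-j}\|E\|_F^2)=O(\|E\|_F^2)$ to $\E\|\Est(E)\|_2^2$.
\end{proof}

\subsection{Cutting off the reference gradient}
A gradient $C$ itself is bounded only in the spectral norm, so Lemma \ref{lem:est} does not help with it. We replace the cost $\ip{C}{Z}$ of an iterate $Z$ by the cost of a rounded iterate $KZK$, where $K$ is a contraction onto a subspace on which $C$ is known. The next lemma says that this can be done at a very small loss.

\begin{lemma}\label{lem:cut}
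Let $C\in\mbS^n$ with $\|C\|_2\le4G$, let $\zeta>0$, and put $\ell=\lceil\sqrt{10G/\zeta}\rceil$. Let $\mR$ be a subspace such that $x^\top Cx\ge0$ for all $x\perp\mR$. From the vectors $C^iv$, where $0\le i\le\ell+1$ and $v$ runs over a spanning set of $\mR$, one can compute a symmetric matrix $K=K(\mR)$ and the matrix $KCK$, such that
\[
P_{\mR}\preceq K\preceq I,\qquad KCK\preceq C+\zeta(I-P_{\mR}).
\]
\end{lemma}
\begin{proof}
Let $P_j$ project onto $\mR+C\mR+\dots+C^j\mR$. Define mutually orthogonal projectors $L_0=P_1$, $L_j=P_{j+1}-P_j$ for $0<j<\ell$, and $L_\ell=I-P_\ell$. They sum to $I$, and $L_iCL_j=0$ when $|i-j|\ge2$. Set
\[
K=\sum\nolimits_j\cos\big(\tfrac{\pi j}{2\ell}\big)L_j,\qquad K'=\sum\nolimits_j\sin\big(\tfrac{\pi j}{2\ell}\big)L_j .
\]
Then $P_{\mR}\preceq K\preceq I$. Since $K=P_\ell K$, both $K$ and $KCK$ are determined by the given vectors. The addition formula for the cosine gives
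\[
KCK+K'CK'-C=\big(\cos\tfrac{\pi}{2\ell}-1\big)\Big(C-\sum\nolimits_jL_jCL_j\Big).
\]
The right-hand side is symmetric and has spectral norm at most $\frac{\pi^2}{8\ell^2}\cdot8G\le\zeta$. It vanishes on $\mR$, because $Cx=L_0CL_0x$ for $x\in\mR$. Hence it is at most $\zeta(I-P_{\mR})$. Finally, $K'CK'\succeq0$ because the range of $K'$ is orthogonal to $\mR$.
\end{proof}

Each vector in $\mR$ costs $\ell+1$ products, so we cannot afford to put the range of every iterate into $\mR$. It is enough to keep the rounding errors from adding up coherently.

\begin{lemma}\label{lem:lazy}
Let $\chi,\nu>0$, and let $w_1,w_2,\dots\in[0,\chi]$ have sum at most $1$. Start with subspaces $\mU\subseteq\mR$ and with $\Delta_0=0$. For $t=1,2,\dots$ do the following.
\begin{enumerate}
\item While $\|(I-P_{\mR})\Delta_{t-1}\|_2>\chi\sqrt\nu$, add to $\mR$ a leading pair of left and right singular vectors of $(I-P_{\mR})\Delta_{t-1}$.
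\item Take any $K_t$ with $P_{\mR}\preceq K_t\preceq I$ and any $Z_t\in\mS^n_{\le}$ with $\ip{I-P_{\mU}}{Z_t}\le2\nu$. Set $\Delta_t=\Delta_{t-1}+w_t(Z_t-K_tZ_tK_t)$.
\end{enumerate}
Then $\|\Delta_t\|_F^2\le14\chi\nu$ for all $t$, and at most $28/\chi$ vectors are ever added to $\mR$.
\end{lemma}
\begin{proof}
Write $D_t:=Z_t-K_tZ_tK_t=(I-K_t)Z_t+K_tZ_t(I-K_t)$. Since $(I-K_t)^2\preceq I-P_{\mU}$,
\[
\|(I-K_t)Z_t\|_*\le\|(I-K_t)Z_t^{1/2}\|_F\,\|Z_t^{1/2}\|_F\le\sqrt{2\nu}.
\]
Thus $\|D_t\|_F^2\le8\nu$. Also $I-K_t=(I-P_{\mR})(I-K_t)$, so the stopping rule in step 1 gives $\ip{\Delta_{t-1}}{D_t}\le2\chi\sqrt\nu\sqrt{2\nu}$. Therefore
$\|\Delta_t\|_F^2-\|\Delta_{t-1}\|_F^2\le(4\sqrt2+8)w_t\chi\nu$, and the first claim follows by summing.

For the second claim, track $\|P_{\mR}\Delta P_{\mR}\|_F^2$ for the current $\mR$ and $\Delta$. Step 2 leaves it unchanged, since $P_{\mR}D_tP_{\mR}=0$. Each pass through the loop in step 1 adds unit vectors $x\perp\mR$ and $y$ with $x^\top\Delta y>\chi\sqrt\nu$, which increases it by more than $\chi^2\nu$. It never exceeds $14\chi\nu$, so there are at most $14/\chi$ passes.
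\end{proof}

\section{The Algorithm}\label{sec:alg}
We condition on the success of Lemma \ref{lem:relax} and minimize $g$ over $\mS^n_{\le}$ in epochs. Each epoch halves a parameter $\eta\in[\epsilon/10,\delta]$ in the following invariant.

\begin{definition}
A pair $(X,\mU)$, where $X\in\mS^n_{\le}$ and $\mU$ is a subspace with $\dim\mU\le\bar k$, is \emph{$\eta$-good} if
$g(X)-f^*\le\eta$ and $\ip{I-P_{\mU}}{X^*}\le\eta/\delta$.
\end{definition}
The pair $(X_{\mathrm{init}},\{0\})$ is $\delta$-good.

Let $\rho:=c_1/\log^2(2nG/\epsilon)$, where $c_1>0$ is a sufficiently small universal constant. We write $\Low(S,k)$ for the output of Lemma \ref{lem:krylov} with $\Lambda=5G$, $\gamma=\delta/32$ and $\xi=\rho\epsilon/G$. We write $K(\mR)$ for the matrix of Lemma \ref{lem:cut} with $\zeta=\rho\delta$. An epoch with input $(\eta,X_0,\mU)$ uses the parameters
\begin{gather*}
\nu=\frac\eta\delta,\qquad \chi=\frac{\rho^2}{\kappa},\qquad m=\dim\mU+\Big\lceil\frac{\beta\eta}{\rho^2\delta^2}\Big\rceil,\qquad
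\theta=\min\Big\{\frac12,\ \chi m,\ \sqrt{\frac{\rho\eta m}{\omega\beta\ln n}}\Big\},\\
J=\lceil\theta^{-1}\ln(1/\rho)\rceil,\qquad \mu=8\omega\beta\theta^2/m .
\end{gather*}
It has $J$ stages of $m$ steps each. A step $t\ge1$ in stage $j=j(t)$ has weight $w_t=\theta(1-\theta)^{J-j}/m$, and we put $w_0=(1-\theta)^J$. Sums over $t$ run from $1$ to $Jm$. Note that
\[
w_0\le\rho,\qquad w_t\le\theta/m\le\chi,\qquad w_0+\sum\nolimits_tw_t=1 .
\]

\begin{algorithm}[t]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE input: $\eta$ and an $\eta$-good pair $(X_0,\mU)$
\STATE denote $C=\nabla g(X_0)$, \ $\phi=g-\ip{C}{\cdot}$, \ $Q=I-P_{\mU}$, \ $\mZ=\{Z\in\mS^n_{\le}~|~\ip{Q}{Z}\le2\nu\}$
\STATE $\mR\gets\mU+\Low(C,\bar k)$, \ $Z_0\gets0$, \ $\Delta_0\gets0$
\FOR{$j=1,\dots,J$}
\STATE $B_j\gets(E-QEQ)+\Sk_m(QEQ)$, where $E=\nabla\phi(X_{j-1})$
\FOR{$t=(j-1)m+1,\dots,jm$}
\STATE enlarge $\mR$ as in step 1 of Lemma \ref{lem:lazy}, and set $K_t\gets K(\mR)$
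\STATE $Y_t\gets(1-\theta)X_{j-1}+\theta Z_{t-1}$
\STATE $E_t\gets B_j+\Est\big(\nabla\phi(Y_t)-\nabla\phi(X_{j-1})\big)$
\STATE $Z_t\gets\arg\min_{Z\in\mZ}\big\{\Psi_t(Z):=\mu\psi(Z)+\sum_{s=1}^tw_s\ip{K_sCK_s+E_s}{Z}\big\}$
\STATE $\Delta_t\gets\Delta_{t-1}+w_t(Z_t-K_tZ_tK_t)$
\ENDFOR
\STATE $X_j\gets(1-\theta)X_{j-1}+\frac\theta m\sum_{t:\,j(t)=j}Z_t$
\ENDFOR
\STATE $S\gets C+(1-w_0)^{-1}\sum_tw_tE_t+2\sqrt\rho\,\delta Q$
\STATE $k\gets r+1$ if $\eta\le\delta^2/\beta$, and $k\gets\bar k$ otherwise
\RETURN $X^+=X_J-\Delta_{Jm}$ and $\mU^+=\Low(S,k)$
\end{algorithmic}
\end{algorithm}

The epoch is given as Algorithm \ref{alg:epoch}. The matrices $C$, $E$ and $S$ are never formed, and multiplying any of them by a vector takes at most two oracle calls. The matrix $E-QEQ$ is determined by $EP_{\mU}$, so it costs $O(\dim\mU)$ products. Unrolling the recursion for $X_j$ gives
\begin{align}\label{eq:unroll}
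X_J=w_0X_0+\sum\nolimits_tw_tZ_t,\qquad X^+=w_0X_0+\sum\nolimits_tw_tK_tZ_tK_t\in\mS^n_{\le}.
\end{align}

We first check that Lemma \ref{lem:cut} applies. By Lemma \ref{lem:relax}(b,c), $\lambda_{\bar k}(C)\ge\delta/8$. Suppose the call $\Low(C,\bar k)$ succeeds. Then any unit vector $x\perp\mR$ has a component of norm at most $\xi$ on the eigenvectors of $C$ with eigenvalues at most $\delta/16$. Hence $x^\top Cx\ge(1-\xi^2)\delta/16-4G\xi^2\ge0$. We condition on this event, which has probability at least $1-\rho$.

The analysis tracks the following nonnegative quantities:
\begin{gather*}
h^+:=g(X^+)-f^*,\qquad \Gamma:=\max_{Z\in\mZ}\sum\nolimits_tw_t\ip{C+E_t}{X^*-Z},\\
a_t:=\|\nabla\phi(Y_t)-\nabla\phi(X_{j(t)-1})\|_F^2,\qquad b_t:=\|\nabla\phi(Y_t)-\nabla\phi(X^*)\|_F^2,
\end{gather*}
and $\Sigma:=\E\sum_tw_t(a_t+b_t)$. Here $\Gamma\ge0$ because $X^*\in\mZ$. We split the error of the gradient estimate as
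\[
\nabla\phi(Y_t)=E_t+N_t+R_{j(t)},\qquad R_j:=\nabla\phi(X_{j-1})-B_j .
\]
By Lemma \ref{lem:est}, conditionally on the past, $N_t$ has mean zero and $\E\|N_t\|_2^2\le\omega a_t$. By the same lemma, $R_j=QR_jQ$ and $\E\|R_j\|_2^2=O(\E\|\nabla\phi(X_{j-1})\|_F^2/m)$. Lemma \ref{lem:relax}(b) gives $\|\nabla\phi(X^*)\|_F^2\le2\beta\eta$, so $\|\nabla\phi(X_{j(t)-1})\|_F^2\le3(a_t+b_t+2\beta\eta)$. By the choice of $m$,
\begin{align}\label{eq:bias}
\E\sum\nolimits_tw_t\|R_{j(t)}\|_2^2=O\Big(\rho^2\delta^2\Big(1+\frac{\Sigma}{\beta\eta}\Big)\Big).
\end{align}

\begin{lemma}\label{lem:progress}
It holds that $\E h^++\E\Gamma+\Sigma/\beta=O(\rho\eta)$.
\end{lemma}
\begin{proof}
Let $d_t:=\|Z_t-Z_{t-1}\|_*^2$, and fix a step $t$ in stage $j$. Bound $\phi$ from above by smoothness at $Y_t$. Then apply \eqref{eq:coco} to $\phi$ at the pairs $(X_{j-1},Y_t)$ and $(X^*,Y_t)$. Since $1-\theta\ge1/2$, we get
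\begin{gather*}
\phi\big((1-\theta)X_{j-1}+\theta Z_t\big)\le(1-\theta)\phi(X_{j-1})+\theta\phi(X^*)+\theta\Lambda_t,\\
\Lambda_t:=\ip{\nabla\phi(Y_t)}{Z_t-X^*}+\frac{\beta\theta}{2}d_t-\frac{a_t}{4\beta\theta}-\frac{b_t}{2\beta}.
\end{gather*}
Averaging over the stage, using convexity, and unrolling over $j$ gives
\[
\phi(X_J)-\phi(X^*)\le w_0\big(\phi(X_0)-\phi(X^*)\big)+\sum\nolimits_tw_t\Lambda_t .
\]
Add $\ip{C}{X^+-X^*}$ to both sides, and use \eqref{eq:unroll} and $w_0(g(X_0)-f^*)\le\rho\eta$. With $V:=\phi(X_J)+\ip{C}{X^+}-f^*$, this yields
\begin{align}\label{eq:V}
V\le\rho\eta&+\sum\nolimits_tw_t\big[\ip{K_tCK_t+E_t}{Z_t}-\ip{C+E_t}{X^*}\big]\nonumber\\
&+\sum\nolimits_tw_t\Big[\ip{N_t+R_{j(t)}}{Z_t-X^*}+\frac{\beta\theta}2d_t-\frac{a_t}{4\beta\theta}-\frac{b_t}{2\beta}\Big].
\end{align}

\emph{The first sum.} Put $\Psi_0=\mu\psi$. By strong convexity,
\[
\Psi_t(Z_t)\ge\Psi_{t-1}(Z_{t-1})+\tfrac\mu2d_t+w_t\ip{K_tCK_t+E_t}{Z_t}.
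\]
For every $Z\in\mZ$, Lemma \ref{lem:cut} gives $\ip{K_tCK_t}{Z}\le\ip CZ+2\rho\eta$, and the choice of $\theta$ gives $\mu\psi(Z)\le32\rho\eta$. Sum over $t$, and use $\Psi_{Jm}(Z_{Jm})\le\Psi_{Jm}(Z)$ for the $Z$ attaining $\Gamma$. It follows that the first sum in \eqref{eq:V} is at most $34\rho\eta-\Gamma-\frac\mu2\sum_td_t$.

\emph{The second sum.} First, $w_t\beta\theta/2\le\mu/4$. Next, $Z_{t-1}$ is determined before $N_t$ is drawn, so
\[
w_t\E\ip{N_t}{Z_t-X^*}=w_t\E\ip{N_t}{Z_t-Z_{t-1}}\le\frac\mu4\E d_t+\frac{w_t^2\omega}{\mu}\E a_t\le\frac\mu4\E d_t+\frac{w_t\E a_t}{8\beta\theta}.
\]
Finally, $R_j=QR_jQ$ implies $\ip{R_j}{Z_t-X^*}\le3\nu\|R_j\|_2$. By \eqref{eq:bias} and Cauchy-Schwarz, these terms contribute in expectation at most
$O\big(\rho\eta\sqrt{1+\Sigma/(\beta\eta)}\big)\le O(\rho\eta)+\Sigma/(8\beta)$.

The terms in $d_t$ cancel. Since $\theta\le1/2$, the remaining terms in $a_t$ and $b_t$ total at most $-\Sigma/(4\beta)$. Hence
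\begin{align}\label{eq:V2}
\E V+\E\Gamma+\Sigma/(8\beta)\le O(\rho\eta).
\end{align}

\emph{Rounding.} Convexity of $\phi$ gives $h^+\le V+\|\nabla\phi(X^+)\|_F\|\Delta_{Jm}\|_F$. By Lemma \ref{lem:relax}(b), $\|\nabla\phi(X^+)\|_F\le\sqrt{2\beta h^+}+\sqrt{2\beta\eta}$. By Lemma \ref{lem:lazy}, $\|\Delta_{Jm}\|_F^2\le14\rho^2\eta/\beta$. Therefore $h^+\le V+h^+/2+O(\rho\eta)$. Together with \eqref{eq:V2}, this proves the lemma.
\end{proof}

The bound on $\Gamma$ says that $X^*$ nearly minimizes a linear function that the algorithm can access. This lets us improve the subspace as well as the point.

\begin{lemma}\label{lem:epoch}
With probability $1-O(\sqrt\rho)$, the pair $(X^+,\mU^+)$ is $\eta/2$-good.
\end{lemma}
\begin{proof}
Let $\tau=\sqrt\rho$ and $\bar S=S-2\tau\delta Q$. Then $\bar S=\nabla g^*+D_1-D_2$, where
\[
D_1=\frac{\sum_tw_t(\nabla\phi(Y_t)-\nabla\phi(X^*))}{1-w_0},\qquad D_2=\frac{\sum_tw_t(N_t+R_{j(t)})}{1-w_0}.
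\]
By Lemma \ref{lem:progress}, $\E\|D_1\|_F^2\le2\Sigma=O(\rho\beta\eta)$. By \eqref{eq:mart} and \eqref{eq:bias}, $\E\|D_2\|_2^2=O(\chi\omega\Sigma\log n+\rho^2\delta^2)=O(\rho^2\delta^2)$. Markov's inequality shows that, with probability $1-O(\tau)$,
\[
h^+\le\tau\eta,\qquad\Gamma\le\tau\eta,\qquad\|D_1\|_F^2\le\tau\beta\eta,\qquad\|D_2\|_2\le\tau\delta .
\]
Assume these hold. Then $h^+\le\eta/2$ and $\|S\|_2\le5G$. It remains to analyze $\mU^+$.

Let $Z\in\mS^n_{\le}$ and $\alpha=\nu/(\nu+\ip QZ)$. The point $(1-\alpha)X^*+\alpha Z$ lies in $\mZ$, so $\alpha\ip{\bar S}{X^*-Z}\le2\tau\eta$. Rearranging and using $\ip{Q}{X^*}\le\nu$ gives $\ip{S}{X^*}\le\ip SZ+4\tau\eta$. Minimizing over $Z$ and writing $s_0=\min\{0,\lambda_1(S)\}$, we obtain
\begin{align}\label{eq:cert}
S-s_0I\succeq0,\qquad\ip{S-s_0I}{X^*}\le4\tau\eta .
\end{align}

We claim that $\lambda_k(S)\ge s_0+\delta/16$. If $k=\bar k$, then Lemma \ref{lem:relax}(c) gives $\lambda_k(S)\ge\delta/8-\tau\delta$, and $s_0\le0$. If $k=r+1$, then $\beta\eta\le\delta^2$, so $\|S-\nabla g^*\|_2\le(\sqrt\tau+3\tau)\delta\le\delta/4$. The complementarity condition then gives $\lambda_k(S)\ge\lambda_1(S)+\delta/2$.

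Let $\mW$ be the span of the eigenvectors of $S$ with eigenvalues at most $s_0+\delta/32$. By \eqref{eq:cert}, $\ip{I-P_{\mW}}{X^*}\le128\tau\nu$. By the claim and Lemma \ref{lem:krylov}(ii), with probability at least $1-\xi$ we have $I-P_{\mU^+}\preceq2(I-P_{\mW})+2\xi^2I$. Hence $\ip{I-P_{\mU^+}}{X^*}\le256\tau\nu+2\xi^2\le\nu/2$.
\end{proof}

We can now state the main upper bound.

\begin{theorem}\label{thm:upper}
Suppose Problem \eqref{eq:prob} satisfies the complementarity condition with parameters $(r,\delta)$, and $\epsilon\le\delta\le\beta\le G$. There is a randomized algorithm that, given these parameters, makes
\[
\tO\left(\sqrt{\frac{r\beta}{\epsilon}}+\Big(r+\frac\beta\delta\Big)\sqrt{\frac G\delta}\right)
\]
gradient-vector products and, with probability at least $0.9$, returns $X\in\mS^n$ with $f(X)-f^*\le\epsilon$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:relax}. Starting from $(X_{\mathrm{init}},\{0\})$, run Algorithm \ref{alg:epoch} for $\eta=\delta,\delta/2,\dots$ as long as $\eta>\epsilon/10$. Return $X+(1-\Tr X)F$, where $X$ is the last point produced. There are $O(\log(2\delta/\epsilon))$ epochs. By Lemma \ref{lem:epoch}, Lemma \ref{lem:relax}(b) and the choice of $\rho$, the output is $\epsilon$-optimal with probability at least $0.95$.

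We count the products in one epoch. The two calls to $\Low$ cost $\tO(\bar k\sqrt{G/\delta})$. By Lemma \ref{lem:lazy}, $\mR$ is spanned by at most $2\bar k+28/\chi=\tO(\bar k)$ vectors. The Krylov sequence of each is computed once, so all the matrices $K_t$ and $K_tCK_t$ together cost $\tO(\bar k\sqrt{G/\delta})$. The expected cost of all the $B_j$ and $E_t$ is
\[
\tO(Jm)=\tO\Big(m+\kappa+\sqrt{m\beta/\eta}\Big)=\tO\Big(\bar k+\sqrt{(1+\dim\mU)\beta/\eta}\Big).
\]
If $2\eta\le\delta^2/\beta$, then $\dim\mU\le r+1$. Otherwise $\beta/\eta<2\kappa^2$ and $\dim\mU\le\bar k$. In both cases the last square root is $O(\sqrt{r\beta/\eta}+\kappa^{3/2})$, and $\kappa^{3/2}\le\kappa\sqrt{G/\delta}$.

Summing over the epochs gives the stated bound in expectation. Aborting when the count exceeds $20$ times this bound makes it a worst-case bound, and adds at most $0.05$ to the failure probability.
\end{proof}

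\begin{remark}[no complementarity]
After padding as in Remark \ref{rem:pad}, every instance satisfies Definition \ref{def:comp} with $r=n$ and $\delta=\beta$. The Krylov computations then involve only $\tO(1)$ distinct gradients, and each can be read in full with $O(n)$ products. So $\tO(n+\sqrt{n\beta/\epsilon})$ products always suffice.
\end{remark}

\begin{remark}[nuclear norm ball]
The map $X\mapsto2X_{12}$ sends $\mS^{n_1+n_2}$ onto the unit nuclear norm ball in $\reals^{n_1\times n_2}$. The function $f(2X_{12})$ is $2\beta$-smooth, and the nonzero eigenvalues of its gradient are plus and minus the nonzero singular values of $\nabla f$. Theorem \ref{thm:upper} therefore also holds for this domain, using products with $\nabla f$ and $\nabla f^\top$. The condition needed is that of \cite{garber25}: the first and $(r+1)$th largest singular values of $\nabla f^*$ differ by at least $\delta$.
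\end{remark}

\begin{remark}[other computations]\label{rem:overhead}
Let $\mV$ be the span of all vectors sent to or received from the oracle so far, together with $\mU$ and $\mR$. Replacing $Z$ by $P_{\mV}ZP_{\mV}$ preserves membership in $\mZ$ and the linear part of $\Psi_t$, and it does not increase $\psi$. Hence $Z_t$ is supported on $\mV$. All iterates can therefore be kept in factored form, and each auxiliary problem has size polynomial in the bound \eqref{eq:main}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
The lower bounds place no restriction on the rank or norm of query points, on memory, or on computation.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\epsilon\le\delta\le\beta\le G$. Suppose a randomized algorithm makes at most $T$ products and, on every instance in dimension $n>r$ with parameters $(\beta,G,r,\delta)$, returns an $\epsilon$-optimal point of $\mS^n$ with probability at least $2/3$.
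\begin{enumerate}
\item[(a)] If $1/c\le\beta/(r\epsilon)\le cr^{2/5}$, then $T=\Omega(\sqrt{r\beta/\epsilon})$.
\end{enumerate}
For the next two statements assume $\delta\le c\beta$ and $n\ge(rG/\delta)^{1/c}$.
\begin{enumerate}
\item[(b)] If $\epsilon\le\min\{\delta/2,\beta/(4r)\}$, then $T=\Omega(r\sqrt{G/\delta})$.
\item[(c)] If $\log^2(G/\delta)\le c\kappa$, then $T=\Omega(\kappa\sqrt{G/\delta})$. This holds already for $r=1$.
\end{enumerate}
\end{theorem}
If the hypothesis of (c) fails, then $\kappa=\tO(1)$. If $\beta/(r\epsilon)<1/c$, then $\sqrt{r\beta/\epsilon}=O(r)$. In each case the corresponding term of \eqref{eq:main} is covered by (b), which gives the range of tightness stated in the Introduction. Some upper limit on $\beta/(r\epsilon)$ in (a) is unavoidable, since for $n=r+1$ a cutting-plane method needs only $\tO(r^3)$ products.

In each part we construct a random instance, so by averaging it suffices to treat deterministic algorithms. A \emph{GOE matrix} in dimension $d$ is an isotropic centered Gaussian vector $W$ in $\mbS^d$ with variance $2/d$ in every unit direction. It satisfies $\Pr[\|W\|_2>2+t]\le2e^{-dt^2/4}$. We use the usual conditioning principle. After adaptively chosen linear measurements of $W$, its projection onto the span of the measurement matrices is known, and the rest is distributed as the complementary projection of an independent copy.

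\begin{lemma}\label{lem:tri}
Let $W$ be a GOE matrix in dimension $d$. Let $v_1,\dots,v_N$ be orthonormal vectors, where each $v_t$ is a function of $Wv_1,\dots,Wv_{t-1}$. Let $V$ have columns $v_t$, let $H$ have columns $h_t=(I-\sum_{i\le t}v_iv_i^\top)Wv_t$, and put $K=V^\top H$. Then $K$ is strictly lower triangular, and
\[
\E\|H^\top H-I\|_2+\E\|V^\top WV-K-K^\top\|_2=O(\sqrt{N/d}).
\]
\end{lemma}
\begin{proof}
We have $K_{ts}=v_t^\top Wv_s$ for $t>s$, and $K_{ts}=0$ otherwise. So $V^\top WV-K-K^\top$ is diagonal, and by the conditioning principle its entries are $\mathcal N(0,2/d)$. Given the past, $h_t$ is an isotropic Gaussian vector with variance $1/d$ on the complement of $v_1,\dots,v_t$. Let $B$ be an independent upper triangular $N\times N$ matrix with independent $\mathcal N(0,1/d)$ entries on and above the diagonal. Then $H+VB$ has independent $\mathcal N(0,1/d)$ entries. In mean square, its singular values are all within $O(\sqrt{N/d})$ of $1$, and $\|B\|_2=O(\sqrt{N/d})$.
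\end{proof}

\subsection{The accelerated term}
The hard function is a random version of Nesterov's worst-case quadratic. The following deterministic lemma is in the spirit of the bound of \cite{hh} on the numerical radius of nilpotent contractions. It shows that nearly minimizing this quadratic forces an algorithm to find many orthogonal directions on which $W$ is large. We will then see that each such direction costs as much information as a full gradient.

\begin{lemma}\label{lem:chain}
Let $K\in\reals^{N\times N}$ be strictly lower triangular with $\|K\|_2\le1$, and let $0<\alpha\le1/4$. Suppose some $x\in\reals^N$ satisfies $2\|x\|^2-2x^\top Kx-2x_1+1\le\alpha$. Then there are $\lfloor1/(320\alpha)\rfloor$ orthonormal vectors $z_i$ with $z_i^\top Kz_i\ge1/2$.
\end{lemma}
\begin{proof}
Let $u=x-Kx-e_1$. Since $e_1^\top K=0$, the hypothesis reads $\|u\|^2+\|x\|^2-\|Kx\|^2\le\alpha$. In particular $\|u\|^2\le\alpha$. Let $\Pi_t$ project onto the first $t$ coordinates. For $t\ge1$ we have $\|\Pi_t(x-u)\|^2=\|\Pi_tKx\|^2+1$, so
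\begin{align}\label{eq:st}
s_t:=\|\Pi_tx\|^2-\|\Pi_tKx\|^2=1+2\ip{\Pi_tx}{u}-\|\Pi_tu\|^2 .
\end{align}
For $t=N$ this gives $1+2\ip xu\le\alpha$. Hence $\|x\|^2\ge(1-\alpha)^2/(4\alpha)\ge1/(8\alpha)$.

Since $\Pi_tK=\Pi_tK\Pi_{t-1}$ and $\|K\|_2\le1$,
\begin{align}\label{eq:carry}
x_t^2\le s_t,\qquad\|(I-\Pi_t)K\Pi_tx\|^2\le s_t .
\end{align}
If $\|\Pi_{t-1}x\|^2\le1/(8\alpha)$, then \eqref{eq:st} and \eqref{eq:carry} give $s_t\le1+2^{-1/2}+\sqrt{s_t}$, and so $s_t\le4$.

Let $t_0=0$, and let $t_i$ be the first index for which $y_i:=(\Pi_{t_i}-\Pi_{t_{i-1}})x$ has $\|y_i\|^2\ge36$. By induction on $i\le1/(320\alpha)$, the index $t_i$ exists, $s_{t_i}\le4$, and $\|\Pi_{t_i}x\|^2\le40i$. Triangularity gives
\[
y_i^\top Ky_i=y_i^\top Kx-y_i^\top K\Pi_{t_{i-1}}x=\|y_i\|^2-y_i^\top u-y_i^\top(e_1+K\Pi_{t_{i-1}}x).
\]
For $i=1$ the last term is at most $\|y_i\|$ in absolute value. For $i>1$ it is at most $2\|y_i\|$, by \eqref{eq:carry}. Thus $y_i^\top Ky_i\ge\|y_i\|^2-3\|y_i\|\ge\|y_i\|^2/2$. The $y_i$ have disjoint supports, so we may take $z_i=y_i/\|y_i\|$.
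\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Put $s=\lfloor r/2\rfloor$, $d=s^2$, $L=\lfloor\sqrt{\beta/(40s\epsilon)}\rfloor$ and $a=1/\sqrt{4sL}$. Taking $c$ small makes both $L$ and $s/L^5$ as large as we wish. For $X\in\mbS^n$, let $x(X)\in\reals^d$ list the entries in rows $1,\dots,s$ and columns $s+1,\dots,2s$. With $W$ a GOE matrix in dimension $d$, define
\[
q(x)=(2+L^{-2})\|x\|^2-x^\top Wx-2x_1+1,\qquad f(X)=\frac{\beta a^2}{10}\,q\Big(\frac{x(X)}{a}\Big)+\delta\sum_{i>2s}X_{ii}.
\]

\emph{The instance is valid.} With probability at least $0.99$ we have $\|W\|_2\le2+L^{-2}$. Then $f$ is convex and $\beta$-smooth, and $\|\nabla f\|_2\le\beta$ on $\mS^n$. Every gradient is the direct sum of a traceless $2s\times2s$ block and $\delta I$. So its smallest eigenvalue is at most $0$ and its $(r+1)$th is at least $\delta$.

\emph{The optimal value.} Apply Lemma \ref{lem:tri} to $L$ steps of the Lanczos process, $v_1=e_1$ and $v_{t+1}=h_t/\|h_t\|$. With probability at least $0.99$, $V^\top WV$ is within $L^{-2}$ of the adjacency matrix of a path. The point $x^\circ=\sum_{t\le L}(1-t/L)v_t$ then has $\|x^\circ\|^2\le L$ and $q(x^\circ)\le1/L+2L^{-2}\|x^\circ\|^2\le3/L$. Viewed as an $s\times s$ matrix, $ax^\circ$ has nuclear norm at most $a\sqrt{sL}=1/2$. It is therefore the off-diagonal block of a matrix in $\mS^{2s}$. Since $\epsilon\le\beta a^2/(10L)$, every $\epsilon$-optimal $X$ satisfies $q(x(X)/a)\le4/L$.

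\emph{What the algorithm can find.} Suppose $T\le c_0sL$ for a small universal constant $c_0$. Apply Gram-Schmidt to $e_1$, the vectors $x(X)$ of the successive query points, and that of the output. Whenever one of them depends on its predecessors, insert an arbitrary new direction. This gives $v_1,\dots,v_N$ as in Lemma \ref{lem:tri}, with $N=T+2$. Note that $\sqrt{N/d}=O(\sqrt{L/s})$ is an arbitrarily small multiple of $L^{-2}$. So with probability at least $0.99$, after rescaling $K$ if necessary,
\begin{align}\label{eq:close1}
\|K\|_2\le1,\qquad\|V^\top WV-K-K^\top\|_2\le L^{-2}.
\end{align}

Each product reveals only $2s$ linear measurements of $W$. Let $\widehat W$ be the projection of $W$ onto the span of all these measurement matrices. Then $\E\|\widehat W\|_F^2\le2sT\cdot2/d=4T/s$. The transcript determines $V$. Given the transcript, $W-\widehat W$ is a projection of an independent GOE matrix, so Jensen's inequality gives $\E\|V^\top(W-\widehat W)V\|_2=O(\sqrt{N/d})$. Hence, with probability at least $0.98$,
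\begin{align}\label{eq:close2}
\|\widehat W\|_F^2\le400c_0L,\qquad\|V^\top(W-\widehat W)V\|_2\le L^{-2}.
\end{align}

Suppose all these events hold and the output $X$ is $\epsilon$-optimal. By \eqref{eq:close1}, the vector $V^\top x(X)/a$ satisfies the hypothesis of Lemma \ref{lem:chain} with $\alpha=4/L$. We obtain $M=\lfloor L/1280\rfloor$ orthonormal vectors $z_i$ with
\[
M\le\sum\nolimits_iz_i^\top(K+K^\top)z_i\le\sqrt M\,\|\widehat W\|_F+2M/L^2 .
\]
So $\|\widehat W\|_F^2\ge M/4$, which contradicts \eqref{eq:close2} when $c_0$ is small. The algorithm thus succeeds with probability at most $0.05$. We conclude that $T>c_0sL=\Omega(\sqrt{r\beta/\epsilon})$.
\end{proof}

\subsection{The burn-in term}
Fix an integer $k\ge1$ and $0<\gamma\le1/2000$, and put $\vartheta=1+\gamma$. In this subsection $o(1)$ denotes a quantity of norm at most $\mathrm{poly}(k/\gamma)\,n^{-\Omega(1)}$, outside an event whose probability obeys a bound of the same form.

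Let $W$ be a GOE matrix in dimension $n$. We use the isotropic semicircle law \cite{ky} in the following form. If $B$ is a fixed matrix with $\mathrm{poly}(k/\gamma)$ columns and bounded norm, and $1+\gamma/2\le y\le2$, then
\begin{align}\label{eq:iso}
B^\top\big((y+1/y)I-W\big)^{-1}B=B^\top B/y+o(1).
\end{align}
Let $P_0$ project onto the first $k$ coordinates, and set $M=W+\vartheta P_0$. For $z>\|W\|_2$, the number of eigenvalues of $M$ above $z$ equals the number of eigenvalues of $\vartheta P_0(zI-W)^{-1}P_0$ above $1$. By \eqref{eq:iso}, the $k$ largest eigenvalues of $M$ are $\vartheta+1/\vartheta+o(1)$. By interlacing, the others are at most $2+o(1)$. Let $U\in\reals^{n\times k}$ hold the top $k$ eigenvectors, and let $P=UU^\top$.

\begin{lemma}\label{lem:planted}
Suppose a deterministic algorithm makes $T\le k/(2000\gamma)$ products with $M$ and then outputs $Y\in\mbS^n$. With probability $1-o(1)$,
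\begin{align}\label{eq:overlap}
|\ip PY|\le\tfrac{1}{10}\sqrt k\,\|Y\|_F .
\end{align}
\end{lemma}
\begin{proof}
Assume $\|Y\|_F=1$. We add the first $k$ coordinate vectors as initial queries and orthonormalize all queries. Let $\Pi$ project onto the span of the queries and answers. Given the transcript, the law of $M$ is invariant under rotations that fix the range of $\Pi$ pointwise. A uniform unit vector $z$ in the complement of this range has $\E|z^\top Yz|=O(n^{-1/2})$, and $\E|z^\top Yv|=O(n^{-1/2})$ for every fixed unit vector $v$. Hence
\[
|\ip PY|\le|\ip{\Pi P\Pi}{Y}|+o(1)\le\sqrt{\ip P\Pi}+o(1).
\]
Now add further queries, up to a total of $N=2(T+k)$, so that their span contains the range of $\Pi$. Let $V,H,K$ be as in Lemma \ref{lem:tri}, and put $Z=V^\top U$. Since $3\gamma N\le0.006k$, it suffices to prove $\|Z\|_F^2\le3\gamma N+o(1)$. Below, $P_0$ also denotes the projector onto the first $k$ coordinates of $\reals^N$.

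Consider the blocks of $M$ with respect to the range of $V$ and its complement. The first diagonal block is $K+K^\top+\vartheta P_0+o(1)$. The off-diagonal block is $B=(I-VV^\top)H$, and $B^\top B=I-K^\top K+o(1)$. The second diagonal block is, conditionally, a GOE matrix times a factor $1-o(1)$. Eliminating this block from the eigenvalue equation and using \eqref{eq:iso} gives
\[
(\vartheta+1/\vartheta)Z=\big(K+K^\top+\vartheta P_0+(I-K^\top K)/\vartheta\big)Z+o(1).
\]
With $D=I-K/\vartheta$, this reads $D^\top DZ=P_0Z+o(1)$. We have $\|K\|_2\le1+o(1)$, so $\|D^{-1}\|_2=O(1/\gamma)$. The first $k$ queries are not adaptive, so $P_0K=o(1)$. It follows that
\[
Z=D^{-1}P_0Z+o(1),\qquad P_0\preceq I-KK^\top/\vartheta^2+o(1)=D+D^\top-DD^\top+o(1).
\]
Since $D^{-1}$ is triangular with unit diagonal, the second relation yields
\[
\|D^{-1}P_0\|_F^2\le\Tr\big(D^{-\top}+D^{-1}-I\big)+o(1)=N+o(1).
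\]

It remains to show $\|P_0Z\|_2^2\le3\gamma+o(1)$. Let $u$ be a unit vector in the range of $P$. The largest eigenvalue of $M+\gamma P_0$ is $1+2\gamma+1/(1+2\gamma)+o(1)$. Comparing it with $u^\top(M+\gamma P_0)u$ gives
$\|P_0u\|^2\le1-\frac{1}{(1+\gamma)(1+2\gamma)}+o(1)\le3\gamma+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b) and (c)]
Rescale so that $G=1$. Put $\gamma=\sqrt{200\delta}$ and $A=((\vartheta+1/\vartheta)I-M)/10$. With probability $1-o(1)$,
\begin{align}\label{eq:A}
\|A\|_2\le1/2,\qquad AP=o(1),\qquad A\succeq10\delta(I-P)-o(1).
\end{align}
In each part we assume $T\le k/(2000\gamma)$ and show that the algorithm fails with probability at least $0.9$.

\emph{Part (b).} Take $k=r$, $\beta'=\min\{\beta/2,r\delta\}$ and $f(X)=\ip AX+\frac{\beta'}2\|X\|_F^2$. Then $\nabla f^*=A+\beta'X^*$. We have $\lambda_{r+1}(\nabla f^*)\ge10\delta-o(1)$ and $\lambda_1(\nabla f^*)\le\ip{\nabla f^*}{P}/r\le\delta+o(1)$, so the instance is valid.

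Since $f(P/r)=\beta'/(2r)+o(1)$ and $\epsilon\le\beta'/(2r)$, an $\epsilon$-optimal $X$ has $\|X\|_F^2\le2/r+o(1)$ and $\ip AX\le\delta+o(1)$. By \eqref{eq:A}, $\ip PX\ge0.9-o(1)$, which violates \eqref{eq:overlap}. Each oracle call is simulated by one product with $M$, so Lemma \ref{lem:planted} completes the proof.

\emph{Part (c).} Here we hide a rank-one solution inside the range of $P$. Take $k=\lfloor\kappa/30\rfloor$ and $R=\delta\sqrt k$, and let $u$ be a uniformly random unit vector in the range of $P$. Define
\begin{gather*}
Y^*=5\delta P-2\delta uu^\top,\qquad\mY_0=\{Y\in\mbS^n~|~\|Y\|_F\le R,\ u^\top Yu\le\delta\},\\
\mY=\mathrm{conv}(\mY_0\cup\{Y^*\}),\qquad
f(X)=\ip AX+\max_{Y\in\mY}\big\{\ip YX-\|Y\|_F^2/\beta\big\}.
\end{gather*}
This function is convex, and $\nabla f(X)-A$ is the Euclidean projection of $\beta X/2$ onto $\mY$. So $f$ is $\beta$-smooth. Since $\|Y^*\|_F\le5R\le1/2$, also $\|\nabla f\|_2\le1$.

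For every $Y\in\mY_0$,
\[
\ip{\tfrac\beta2uu^\top-Y^*}{Y-Y^*}\le-\beta\delta+30\delta^2k\le0 .
\]
Therefore $\nabla f(uu^\top)=A+Y^*$. The smallest eigenvalue of this matrix and its Rayleigh quotient at $u$ are both $3\delta+o(1)$, and its other eigenvalues are at least $5\delta-o(1)$. By convexity, $uu^\top$ is $o(1)$-optimal. By \eqref{eq:coco}, $\nabla f^*=A+Y^*+o(1)$. So the complementarity condition holds with dimension $1$ and measure $\delta$, and $f^*\le3\delta+o(1)$.

Let $f_0$ be defined like $f$, with $\mY$ replaced by the Frobenius ball of radius $R$. Run the algorithm on $f_0$. This run can be simulated by $T$ products with $M$ and does not involve $u$. By Lemma \ref{lem:planted}, with probability $1-o(1)$ all query points and the output satisfy \eqref{eq:overlap}.

Fix such an $M$ and one such nonzero point $X$. The matrix $B=U^\top XU/\|X\|_F$ has $\|B\|_F\le1$ and $|\Tr B|\le\sqrt k/10$. Write $u=Uz/\|z\|$, with $z$ a standard Gaussian vector. By Bernstein's inequality, $|z^\top Bz-\Tr B|\le\sqrt k/4$ and $\|z\|^2\ge k/2$, except with probability $e^{-\Omega(\sqrt k)}$. The hypothesis of (c) permits a union bound over all $T+1$ points. So with probability at least $0.99$, they all satisfy
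\begin{align}\label{eq:needle}
|u^\top Xu|\le\|X\|_F/\sqrt k .
\end{align}

Suppose $X$ satisfies \eqref{eq:overlap} and \eqref{eq:needle}. Then $tX/\|X\|_F\in\mY_0$ for all $0\le t\le R$, and $\ip{Y^*}{X}\le R\|X\|_F$. Hence the projections of $\beta X/2$ onto $\mY$ and onto the ball coincide, and $\nabla f(X)=\nabla f_0(X)$. The same holds at $X=0$. So the runs on $f$ and on $f_0$ are identical. For the output $X$, take $Y=RX/\|X\|_F$ in the definition of $f$, and use \eqref{eq:overlap} and \eqref{eq:A}:
\[
f(X)\ge\big(10\delta-R\|X\|_F-o(1)\big)+\big(R\|X\|_F-\delta/30\big)\ge9\delta>f^*+\epsilon .\qedhere
\]
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:krylov}}\label{app:krylov}
Draw a Gaussian $\Omega\in\reals^{n\times k}$, and let $\mV$ be the span of the columns of $\Omega,S\Omega,\dots,S^q\Omega$. Let $\mU$ be the span of the $k$ lowest eigenvectors of the compression of $S$ to $\mV$. This takes $(q+1)k$ products.

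Write $\lambda_k=\lambda_k(S)$, and let $\mW$ be the span of the $k$ lowest eigenvectors of $S$. By the standard bound on the smallest singular value of a square Gaussian matrix, with probability at least $1-\xi$ the range of $\Omega$ equals $\{w+Hw~|~w\in\mW\}$ for a linear map $H:\mW\to\mW^\perp$ with $\|H\|_2\le b=\mathrm{poly}(n/\xi)$. Put $\xi'=\xi\gamma/(3\Lambda\sqrt k)$. For $a\ge\lambda_k$ let $p_a(x)=T_q(1+(a-x)/\Lambda)$, where $T_q$ is the Chebyshev polynomial. Then $|p_a|\le1$ at all eigenvalues that are at least $a$. For a suitable $q=O(\sqrt{\Lambda/\gamma}\log(2b/\xi'))$, we also have $p_a\ge b/\xi'$ on $(-\infty,a-\gamma/2]$.

(i) Take $a=\lambda_k+\gamma/2$. The range of $p_a(S)\Omega$ is a $k$-dimensional subspace of $\mV$. Each of its unit vectors has a component of norm at most $\xi'$ on the eigenvalues above $a$, and so has Rayleigh quotient at most $a+2\Lambda\xi'^2\le\lambda_k+\gamma$. By the Courant-Fischer theorem, the same bound holds on $\mU$.

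(ii) Take $a=\lambda_k$, and let $w$ be a unit eigenvector with eigenvalue $x\le\lambda_k-\gamma$. The vector $p_a(S)(w+Hw)/p_a(x)\in\mV$ is within $\xi'$ of $w$. So $v=P_{\mV}w$ satisfies $\|v-w\|\le\xi'$ and $\|P_{\mV}(S-xI)v\|\le2\Lambda\xi'$. By interlacing, the eigenvalues of the compression on $\mV\cap\mU^\perp$ are at least $\lambda_k$. Hence $v$ is within $2\Lambda\xi'/\gamma$ of $\mU$, and $w$ is within $\xi/\sqrt k$ of $\mU$. The span of such eigenvectors has dimension less than $k$, so (ii) follows from Cauchy-Schwarz. \qed

\section{Proof of Lemma \ref{lem:relax}}\label{app:relax}
FW reaches error $\delta$ in $O(\kappa)$ iterations, even if each linear minimization has additive error a small constant times $\delta$ \cite[Theorem 1]{jaggi}. We implement these minimizations by Lemma \ref{lem:krylov} with $k=1$, and let $X_{\mathrm{init}}$ be the result. Put $C=\nabla f(X_{\mathrm{init}})$. By \eqref{eq:coco}, $\|C-\nabla f^*\|_F^2\le2\beta\delta$. Note that $\sqrt{2\beta\delta/j_0}\le\delta/8$.

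Apply Lemma \ref{lem:krylov} to $C$ with $k=r+1+j_0$ and $\gamma=\delta/8$, and let $\mU$ be its output. In all calls we take $\xi$ to be a small constant divided by $\kappa$, so that they all succeed with probability at least $0.99$. Let $y$ be the largest Rayleigh quotient of $C$ on $\mU$, so that $\lambda_k(C)\le y\le\lambda_k(C)+\delta/8$. Set $\sigma=y-\delta/2$ and $F=P_{\mU}/k$. By \eqref{eq:weyl}, the complementarity condition and Cauchy-Schwarz,
\begin{align}\label{eq:sigma}
\lambda_1(\nabla f^*)+\delta/4\le\sigma\le\lambda_{k+j_0}(\nabla f^*)-\delta/4,\qquad\ip{\nabla f^*}{F}\le\sigma+\delta .
\end{align}

Part (a) holds because $|\sigma|\le2G$ and $\|\nabla f\|_2\le G+\beta$ on $\mS^n_{\le}$. Part (c) follows from the upper bound on $\sigma$ in \eqref{eq:sigma} and one more application of \eqref{eq:weyl}.

For (b), let $s=1-\Tr X$. By \eqref{eq:coco}, optimality of $X^*$ and \eqref{eq:sigma},
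\[
h\ge\tfrac1{2\beta}\|\nabla f(X)-\nabla f^*\|_F^2+\big(\sigma-\lambda_1(\nabla f^*)\big)s\ge\tfrac1{2\beta}\|\nabla g(X)-\nabla g^*\|_F^2+\delta s/4 .
\]
This gives the first claim, and also $\delta s\le4h$. Since $\beta\|F\|_F^2\le\delta$, smoothness and \eqref{eq:sigma} give
\[
f(X+sF)\le g(X)+s\delta+s\sqrt{2\delta h}+s^2\delta/2\le g(X)+h+2s\delta\le f^*+10h .
\]
\qed

\end{document}
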